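# P-Matrix Models of Affine Variational Inequalities and Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem is uniquely solvable for every right-hand side exactly when its matrix is a P-matrix. For an affine variational inequality over a polyhedron, the corresponding condition is coherent orientation of the normal map. We prove that, once auxiliary variables are allowed, the second condition is an instance of the first. In every dimension, each coherently oriented normal map has a *P-model*: a complementarity system that describes its graph exactly and is a P-matrix problem both when the map is evaluated and when it is inverted. This follows from a characterization of all piecewise affine homeomorphisms that have P-models. They are the finite compositions of invertible affine maps and resolvents of monotone piecewise affine functions, and the only obstructions are diffeomorphisms of the 4-sphere attached to cones of codimension five. With any polyhedral maximal monotone multifunction in place of the normal cone, unique solvability for all right-hand sides still yields a P-model if the symmetric part of the matrix has at most three negative eigenvalues. We give no bound on the number of auxiliary variables.

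## 1 Introduction

We study the affine generalized equation

$$0\in Ax-a+T(x), \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $T$ is a maximal monotone multifunction whose graph is a finite union of polyhedra. Billups and Ferris [2] solve (1) by following a path to a solution of $A_T(z)=a$, where

$$A_T:=AP_T+I-P_T,\qquad P_T:=(I+T)^{-1}.$$

The $T$-map $A_T$ is piecewise affine. It is a homeomorphism exactly when (1) has a unique solution for every $a$.

Two cases are classical. If $T$ is the normal cone to $\mathbb R^n_+$, then (1) is a linear complementarity problem (LCP), and $A_T$ is a homeomorphism if and only if $A$ is a P-matrix, that is, all its principal minors are positive [20]. If $T$ is the normal cone to a polyhedron $C$, then (1) is an affine variational inequality and $A_T$ is the normal map $A_C$. Robinson [19] proved that $A_C$ is a homeomorphism if and only if it is coherently oriented, meaning that the determinants of its pieces have a common nonzero sign.

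The P-property is the more robust condition. As shown in [2, Theorem 5.4], it gives coherent orientation for *every* separable $T$. Robinson's condition concerns only the combinations of constraints that occur as faces of $C$. For example, let

$$A=\begin{bmatrix}-1/4&1&0\\-1&1&0\\0&0&1\end{bmatrix},\qquad C=\{x: |x_1|\le x_3,\ |x_2|\le x_3\}=\{x:Nx\ge0\}.$$

Here $A_C$ is coherently oriented, but the matrix $NA^{-1}N^\top$ of the usual LCP formulation has a principal minor equal to $-4/3$.

We ask whether this difference is an accident of the formulation. Suppose the graph $y=G(x)$ of a map is described, with auxiliary variables $u$, by

$$y=Jx+Yu+b,\qquad 0\le u\ \perp\ Mu-Zx-c\ge0, \tag{2}$$

with $J$ nonsingular. Evaluating $G$ is an LCP with matrix $M$, and inverting $G$ is an LCP with matrix $\tilde M:=M+ZJ^{-1}Y$. We call (2) a *P-model* if both are P-matrices. For any piecewise affine homeomorphism, either task alone can be written as a triangular LCP. Requiring one system to do both is a real restriction. It means that $G$ stays invertible when the complementarity conditions are replaced by arbitrary scalar maximal monotone relations, and in particular when they are smoothed as in [7].

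We prove three results, each in every dimension.

1. A normal map is coherently oriented if and only if it has a P-model (Theorem 7.4).
2. A piecewise affine homeomorphism has a P-model if and only if it is a finite composition of invertible affine maps and resolvents of monotone piecewise affine functions. This holds if and only if finitely many associated diffeomorphisms of $S^4$ are isotopic to isometries (Theorem 2.7). In particular, exotic diffeomorphisms of higher-dimensional spheres cause no obstruction.
3. If $A_T$ is a homeomorphism and $A+A^\top$ has at most three negative eigenvalues, then $A_T$ has a P-model (Theorem 6.1).

These are existence theorems. They do not bound the length of $u$, and so do not give polynomial-time reductions.

Eaves and Lemke [8] established the equivalence of piecewise linear systems and LCPs without the P-property. Griewank, Bernt, Radons and Streubel [12] study systems equivalent to (2), and obtain invertibility from conditions on a given representation. Borzechowski et al. [4] reduce the generalized P-matrix LCP to the ordinary one. Our question is whether a suitable representation exists at all.

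The methods come from topology. Smoothing a map one cell at a time is due to Munkres [18], and detecting diffeomorphisms by functions without critical points is due to Cerf [6]. Relations between simplexwise linear homeomorphisms and diffeomorphisms were studied by Kuiper [17] and by Bloch, Connelly and Henderson [3]. Fletcher and Markovic [10] factor every diffeomorphism of a sphere into bi-Lipschitz maps of small distortion. They use an infinite repetition, which is not available with finitely many pieces.

Section 2 defines models and states the characterization. Section 3 develops the smoothing procedure, Section 4 treats dimension five, and Section 5 completes the proof. Section 6 applies the result to general $T$, and Section 7 to variational inequalities.

We use the following notation. *Homogeneous* means positively homogeneous of degree one. A map is PA if it is continuous and piecewise affine with finitely many pieces, and PL if it is also homogeneous. We write $t^+=\max(t,0)$, $\operatorname{Lip}$ for the Lipschitz constant, $\pi_C$ for the projection onto $C$, and $K^\circ$ for the polar cone. The symbols ri and rec denote relative interior and recession cone. A *fan* is a finite complex of pointed polyhedral cones. A matrix is positive definite if its symmetric part is.

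## 2 P-Models and Trivial Maps

It is convenient to allow arbitrary separable nonlinearities in a model.

**Definition 2.1 (model)** *Let $p(z)=(p_1(z_1);\dots;p_m(z_m))$ with each $p_i$ PA. A diagonal matrix $D$ is* admissible *if each $D_{ii}$ lies between the least and greatest slopes of $p_i$. The system*

$$z=Zx+Lp(z)+c,\qquad y=Jx+Yp(z)+b \tag{3}$$

*is a* model *of $G$ if $I-LD$ is nonsingular for all admissible $D$, and (3) implies $y=G(x)$. It is a* P-model *if in addition all the matrices*

$$J_D:=J+YD(I-LD)^{-1}Z$$

*are nonsingular. It is* standard *if $p(z)=z^+$.*

Since $p(z)-p(z')=D(z-z')$ for some admissible $D$, the map $z\mapsto z-Lp(z)$ is bi-Lipschitz and hence onto. So (3) determines $z$ from $x$. This remains true if the $p_i$ are replaced by other functions with difference quotients in the same intervals. Every PA map has a model with $L$ strictly triangular, since it can be built from affine functions by maxima and minima [21].

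With $u=z^+$ and $M=I-L$, a standard model is the system (2). The next lemma reconciles the two definitions.

**Lemma 2.2**

1. *Every model can be converted to a standard model whose matrices $J_D$ are among the original ones.*
2. *A standard model is a P-model if and only if $J$ is nonsingular and $M,\tilde M$ are P-matrices.*
3. *The maps of $\mathbb R^n$ that have P-models form a group containing the invertible affine maps.*

**Proof** Let $p_i$ have breakpoints $\xi_1<\dots<\xi_k$ and slopes $d_0,\dots,d_k$. Put $\xi_0=0$, $r_0=z_i$, $r_j=(r_{j-1}-\xi_j+\xi_{j-1})^+$ and $r_{k+1}=0$. Up to a constant, $p_i(z_i)=\sum_j d_j(r_j-r_{j+1})$. If the plus functions are assigned slopes in $[0,1]$, the resulting slopes of $r_0,\dots,r_{k+1}$ decrease from 1 to 0. The resulting slope of $p_i$ is therefore a convex combination of the $d_j$. Take the arguments of the plus functions as new variables. The old variables now enter linearly, with a nonsingular coefficient matrix $I-LD$, and can be eliminated. This proves part 1.

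The function $\det(I-LD)=\det(I-D+MD)$ is affine in each $D_{ii}$. Its values at the vertices of $[0,1]^m$ are the principal minors of $M$, with value 1 at $D=0$. So it has no zero on the cube exactly when $M$ is a P-matrix (compare [2, Lemma 5.3]). Part 2 follows from $J_0=J$ and

$$\det(I-LD)\det J_D=\det J\,\det(I-D+\tilde MD).$$

Composing models multiplies their matrices $J_D$. Solving a standard P-model for $x$ gives a model of the inverse in which $M$ and $\tilde M$ are exchanged. This proves part 3. □

To control behavior at infinity we homogenize. For a PA map $G$ of $\mathbb R^n$, let $\hat G(x,h)=(hG(x/h),h)$ for $h>0$, extended continuously to $\mathbb R^n\times\mathbb R_+$. A map $g(x,h)=(g_1(x,h),h)$ of this half-space extends to $\mathbb R^{n+1}$ by $\bar g(x,h)=(g_1(x,h^+),h)$. We write $\bar G$ for the extension of $\hat G$.

**Definition 2.3 (trivial)** *Let $X$ be $\mathbb R^m$ or $\mathbb R^{m-1}\times\mathbb R_+$. In the second case, maps of $X$ are required to preserve the last coordinate $h$. Let $\mathcal R(X)$ be the closure of the PL maps of $X$ in the norm $\operatorname{Lip}$, and let $\mathcal H(X)$ be the set of bi-Lipschitz homeomorphisms in $\mathcal R(X)$. Write $g\sim g'$ if a norm-continuous path in $\mathcal H(X)$ joins $g$ to $g'$. Call $g$* trivial *if $g\sim g'$ for some linear $g'$.*

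By the contraction principle, if $g\in\mathcal H(X)$, $g'\in\mathcal R(X)$ and $\operatorname{Lip}(g'-g)\operatorname{Lip}(g^{-1})<1$, then $g'\in\mathcal H(X)$ and $g'\sim g$. The extension $g\mapsto\bar g$ is continuous and respects composition. It also preserves triviality, since a term $h^+b$ can be scaled to zero.

**Lemma 2.4**

1. *Let $g$ be homogeneous and Lipschitz on $X$. Suppose that near each $x^0\ne0$, either $g$ is piecewise smooth on a polyhedral subdivision, or $g(x^0+\cdot)-g(x^0)$ is homogeneous. Then $g$ is a limit of PL maps in the norm $\operatorname{Lip}$.*
2. *Let $g_t$ be a path in $\mathcal R(X)$ with $g_0\in\mathcal H(X)$. If the matrices $Dg_t(x)^{-1}$ exist almost everywhere and are uniformly bounded, then the path lies in $\mathcal H(X)$.*

**Proof** For part 1, we show that a function with this local property on a compact polyhedral set is a limit of PA functions, in the supremum and Lipschitz norms. We use induction on the dimension of the set. Piecewise smooth functions are approximated by interpolation on fine triangulations of bounded shape. Near a point of homogeneity, restrict to the boundary of a small cube centered there, approximate by induction, and extend conically. Patch the local approximations with a PA partition of unity, and interpolate the resulting piecewise quadratic function. Finally, apply this result on the boundary of the unit cube in $X$ and extend homogeneously.

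For part 2, let $c_1$ be the bound. Whenever $g_t\in\mathcal H(X)$, its inverse is $c_1$-Lipschitz because $X$ is convex. So all members of the path within $1/c_1$ of $g_t$ are also in $\mathcal H(X)$, and finitely many such steps cover the path. □

**Lemma 2.5**

1. *The trivial PL maps of $X$ form a group.*
2. *A trivial PL map of $\mathbb R^m$ has a P-model. So does a PA homeomorphism $G$ with $\hat G$ trivial.*
3. *$\hat G$ is trivial if and only if $G$ is a finite composition of invertible affine maps and resolvents of monotone PA functions $\mathbb R^n\to\mathbb R^n$.*

**Proof** Composition on the right with a PL homeomorphism, or on the left with an invertible linear map, carries paths to paths. If $g_t$ joins $g$ to a linear map, consider $g_t\circ g'$ and $g_t\circ g^{-1}$. This gives part 1.

Since $\mathcal H(X)$ is open in $\mathcal R(X)$, a path between PL maps can be replaced by a polygonal path with PL vertices. In the half-space case, restrict it to $h=1$. Along a segment $g_t=g_0+te$ we have

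$$g_{t'}\circ g_t^{-1}=I+(t'-t)\,e\circ g_t^{-1}.$$

For fixed $t$ and nearby $t'$, any model of $e\circ g_t^{-1}$ yields a P-model of this map. By Lemma 2.2, having a P-model is thus locally constant in $t$. This proves part 2.

The same identity writes $G$ as a composition of an affine map and maps $I+e$ with $\operatorname{Lip}e\le1/3$. For such a map, $(I+e)^{-1}=I+e'$ with $\operatorname{Lip}e'\le1/2$. Then $T=I+2e'$ is monotone and $(I+e)(x)=P_T(2x)$. Conversely, for a monotone PA function $T$, the maps $I+tT$ form a path of homeomorphisms, and part 1 applies. □

**Definition 2.6 (slice)** *A homogeneous map $g$ is* cylindrical *along a subspace $E$ if $g(x+s)=g(x)+g(s)$ for all $s\in E$. If $g$ is a homeomorphism, the map it induces between the quotients by $E$ and $g(E)$ is its* slice *along $E$.*

Choose complements $U$ of $E$ and $U'$ of $g(E)$. If $h$ must be preserved and does not vanish on $E$, choose them inside $\{h=0\}$. Then $g(s+u)=g(s)+g_1(u)+g_2(u)$, where $g_1(u)\in g(E)$ and $g_2:U\to U'$ is the slice. A path $g_{2,t}$ from $g_2$ to a linear map lifts to the path

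$$s+u\ \mapsto\ g(s)+(1-t)g_1(u)+g_{2,t}(u). \tag{4}$$

In particular, a cylindrical PL homeomorphism is trivial if its slice is.

Suppose $g\in\mathcal H(X)$ is linear on the cones of a fan, and let $\sigma$ be one of them. The directional derivative $g^\sigma$ of $g$ at a point of $\operatorname{ri}\sigma$ is cylindrical along $\operatorname{span}\sigma$. We denote its slice by $g_\sigma$. It acts on a space of dimension $\operatorname{codim}\sigma$, or on a half-space if $\sigma\subset\partial X$.

Call a member of $\mathcal H(X)$ *smooth* if it is $C^\infty$ away from 0. By its action on rays, a smooth map induces a diffeomorphism of the unit sphere or hemisphere. Call $g\in\mathcal H(\mathbb R^5)$ *exotic* if $g\sim f$ for a smooth $f$ whose diffeomorphism of $S^4$ is not smoothly isotopic to an isometry.

**Theorem 2.7** *Let $G$ be a PA homeomorphism of $\mathbb R^n$. Fix a fan covering $\mathbb R^{n+1}$ on whose cones $\bar G$ is linear. The following are equivalent.*

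*(a) $G$ has a P-model.*

*(b) $G$ is a finite composition of invertible affine maps and resolvents of monotone PA functions.*

*(c) No slice $\bar G_\sigma$ at a cone $\sigma$ of codimension five is exotic.*

**Proof (Outline)** Lemma 2.5 shows that (b) implies (a). P-models pass to slices, and Corollary 4.4 shows that a PL map of $\mathbb R^5$ with a P-model is not exotic. Thus (a) implies (c). Given (c), we deform $\hat G$ to a linear map by removing its singularities. Lemma 3.2 removes one cone at a time. In high codimension a single cone may be obstructed, and Lemma 3.4 removes such cones in pairs. □

## 3 Smoothing Along Cones

We use the following published results. All isotopies are smooth.

- **(T1)** Every diffeomorphism of $S^k$ is isotopic to an isometry if $k\le3$ [22, 5] or $k=5$ [6, 16].
- **(T2)** For $k\ge6$, every diffeomorphism of the closed disc $D^k$ is isotopic to an isometry, the boundary being allowed to move [6].
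- **(T3)** The group of diffeomorphisms of $D^3$ fixing the boundary is contractible, and the diffeomorphism group of $S^3$ has the homotopy type of $O(4)$ [13]. Consequently, with [22], the space of cooriented smooth 2-spheres in $S^3$ has the homotopy type of $SO(4)/SO(3)=S^3$.

We also use two elementary facts. Isotopies can be made compatible with a collar of the boundary. A diffeomorphism of $D^k$ that is the identity near the boundary is isotopic to the identity through such diffeomorphisms if its extension to $S^k$ is isotopic to the identity.

Call a smooth map in $\mathcal H(X)$ *smoothly trivial* if it is joined to a linear map by a path in $\mathcal H(X)$ that is jointly smooth in $t$ and $x\neq0$. This holds exactly when the induced diffeomorphism is isotopic to an isometry. Indeed, on $\mathbb R^m$ the map consists of that diffeomorphism and a positive radial factor. On a half-space the factor is determined by the preservation of $h$, and it is smooth because it is a ratio of two defining functions of the boundary.

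Let $\Sigma$ be a simplicial fan covering $X$, with a generator $v$ chosen on each ray. Write $x=\sum_v\beta_v(x)v$ for the expansion of $x$ in a cone containing it. The functions $\beta_v$ are PL. Put

$$N_\epsilon(\sigma)=\Big\{x\in X:\ \sum_{v\notin\sigma}\beta_v(x)<\epsilon\min_{v\in\sigma}\beta_v(x)\Big\},\qquad N_\epsilon(\{0\})=X.$$

This set meets only cones that contain $\sigma$. The sets $N_1(\sigma)$ and $N_1(\tau)$ are disjoint unless one cone is a face of the other.

**Definition 3.1 ($\Delta$-smooth)** *Let $\Delta$ be a subfan of $\Sigma$. A map $g\in\mathcal H(X)$ is $\Delta$-smooth if it is smooth outside the cones of $\Delta$ and, for each $\sigma\in\Delta$, agrees on some $N_\epsilon(\sigma)$ with a map $g^\sigma$ that is cylindrical along $\operatorname{span}\sigma$.*

The map $g^\sigma$ is a limit of rescalings of $g$, so it is a bi-Lipschitz homeomorphism. We again write $g_\sigma$ for its slice, which is smooth when $\sigma$ is maximal in $\Delta$. A homeomorphism that is linear on the cones of $\Sigma$ is $\Sigma$-smooth.

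**Lemma 3.2** *Let $g$ be $\Delta$-smooth, let $\sigma\ne\{0\}$ be maximal in $\Delta$, and suppose $g_\sigma$ is smoothly trivial. Then there is a $(\Delta\setminus\{\sigma\})$-smooth map $g'\sim g$ with $g'_\tau\sim g_\tau$ for all remaining $\tau\in\Delta$.*

**Proof** There is nothing to do if $\sigma$ has full dimension. Otherwise (4) gives a path $g^\sigma_t$ of cylindrical homeomorphisms from $g^\sigma$ to a linear map. It is smooth off $\operatorname{span}\sigma$ and constant on $\operatorname{span}\sigma$. If $r(x)$ is the distance from $x$ to $\operatorname{span}\sigma$, then $\partial_tg^\sigma_t=O(r)$ by homogeneity.

We confine this path to a thin neighborhood of $\sigma$. Choose a smooth homogeneous function $\alpha\sqcap\alpha'$ of two positive arguments that lies between half their minimum and their minimum, and equals the minimum when one argument is at least three times the other. Let $\lambda_1,\dots,\lambda_j$ be the coordinates of the orthogonal projection of $x$ onto $\operatorname{span}\sigma$, in the generators of $\sigma$. Where they are all positive, put $w=\lambda_1\sqcap(\lambda_2\sqcap\cdots)$. This function has bounded gradient and is comparable to $\min\lambda_i$.

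Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For small $\epsilon$, the region $r<\epsilon w$ lies in $N_{O(\epsilon)}(\sigma)$, where $g=g^\sigma$. On this region define

$$g_s(x)=g^\sigma_{s\vartheta(x)}(x),\qquad \vartheta=\chi\big(\epsilon\log(\epsilon w/r)\big),\qquad 0\le s\le1, \tag{5}$$

with $\vartheta=1$ where $r=0$. Elsewhere put $g_s=g$. Since $|\nabla\vartheta|=O(\epsilon/r)$, the derivative of $g_s$ in the region is within $O(\epsilon)$ of some $Dg^\sigma_t$. It therefore has uniformly bounded inverse for small $\epsilon$. The same estimates show that $s\mapsto g_s$ is continuous in the norm $\operatorname{Lip}$.

Let $\tau$ be a nonzero proper face of $\sigma$. On a sufficiently thin $N_{\epsilon'}(\tau)$, the coordinates $\lambda_i$ belonging to $\tau$ are much larger than the others, so $w$ does not depend on them. Both $r$ and $g^\sigma_t-g^\sigma$ are invariant under translation along $\tau$. Hence $g_s$ agrees there with a cylindrical map. On a thin $N_{\epsilon'}(\sigma)$ it equals $g^\sigma_s$. If $\tau\in\Delta$ is not a face of $\sigma$, then $g_s=g$ on $N_1(\tau)$.

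By Lemma 2.4, $g_s$ is a path of $\Delta$-smooth maps. It is constant on the cones of $\Delta$, and it induces continuous paths of slices. Finally, $g'=g_1$ is linear near $\operatorname{ri}\sigma$. □

**Corollary 3.3** *Every PL homeomorphism of $\mathbb R^m$ is trivial if $m\le4$, and is joined in $\mathcal H(\mathbb R^5)$ to a smooth map if $m=5$.*

**Proof** Remove the nonzero cones in order of decreasing dimension. Each slice encountered has dimension at most four, so it is smoothly trivial by (T1). If $m\le4$, the same holds for the final smooth map. □

**Lemma 3.4** *Let $g$ be $\Delta$-smooth. Let $\rho\ne\{0\}$ be a facet of $\tau\in\Delta$, with $\rho\not\subset\partial X$. Suppose $\tau$ is the only cone of $\Delta$ properly containing $\rho$, and $k=\operatorname{codim}\tau\ge6$. Then the conclusion of Lemma 3.2 holds with $\rho$ and $\tau$ both removed.*

**Proof** Regard $g_\rho$ as a map of $\mathbb R^{k+1}$ fixing a unit vector $e$ whose ray corresponds to $\tau$. It is smooth off this ray, and near $e$ it has the form

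$$se+u\mapsto(s+f_1(u))e+f_2(u),\qquad u\perp e.$$

We join it to a linear map through maps with these properties, in three stages.

First apply construction (5) along the ray, using the path that scales $f_1$ to zero and rescales $|f_2(u)|$ to $|u|$. The map now preserves norms near $e$. Next rescale radially so that it preserves norms everywhere, which changes nothing near $e$.

The map now restricts to a diffeomorphism of the disc obtained by deleting a small cap about $e$ from $S^k$. Near the boundary of this disc it is a product in the coordinates of latitude and longitude. By (T2) it is isotopic to an isometry, and we may keep the product form throughout the isotopy. Extend over the cap by the same product formula, and then homogeneously.

Lift the resulting path by (4), choosing $U'$ to contain the image of the vector of $U$ that represents $e$. We obtain a path $g^\rho_t$ from $g^\rho$ to a linear map. On a fixed conic neighborhood of $\operatorname{ri}\tau$, invariant under $\operatorname{span}\rho$, it agrees with a path $g^\tau_t$ that is cylindrical along $\operatorname{span}\tau$ and constant on that subspace. Remove $\tau$ by (5), using this particular path $g^\tau_t$.

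Near $\operatorname{ri}\rho$, the width $w$ is the single coordinate of $\tau$ not belonging to $\rho$. For each $t$, modify $g^\rho_t$ with this width and the same $\vartheta$, replacing it by $g^\tau_{t+(1-t)\vartheta}$ where $r<\epsilon w$. For small $\epsilon$, the slices of these maps along $\operatorname{span}\rho$ form a smooth path of smooth homeomorphisms. At $t=0$ we have the new slice at $\rho$, and at $t=1$ a linear map. So Lemma 3.2 removes $\rho$. □

## 4 Five-Dimensional Maps

We now show that in dimension five, a suitable model forces smooth triviality. Let $\mathcal E$ be the set of smooth functions on $\mathbb R^4$ that have no critical points and are homogeneous outside a compact set. Paths in $\mathcal E$ are understood to be smooth, with one compact set for the whole path.

**Lemma 4.1** *Suppose two functions in $\mathcal E$ agree outside a compact set, and each is joined in $\mathcal E$ to a linear function. Then they are joined by a path in $\mathcal E$ that is constant outside a compact set.*

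**Proof** Join them by a path $\psi_t$ passing through the linear functions. Its germs at infinity form a loop of homogeneous functions without critical points on $\mathbb R^4\setminus\{0\}$. By Euler's identity, such functions correspond to functions on $S^3$ with regular value 0. Passing to the cooriented zero set is a fibration with convex fibers. It takes the component of the linear functions onto the space of cooriented 2-spheres, which is simply connected by (T3).

Let $\psi_{t,r}$, $0\le r\le1$, be a smooth contraction of the loop that fixes its base point. For large $|x|$, replace $\psi_t(x)$ by $\psi_{t,r(x)}(x)$, where $r$ rises from 0 to 1 slowly as a function of $\log|x|$. Since $\partial_r\psi_{t,r}=O(|x|)$, no critical points appear. □

**Lemma 4.2** *Let $f\in\mathcal H(\mathbb R^5)$ be smooth, and let $\ell:\mathbb R^5\to\mathbb R^2$ be linear of rank two. If a smooth path $\phi_t$ of homogeneous submersions $\mathbb R^5\setminus\{0\}\to\mathbb R^2$ joins $\ell$ to $\ell\circ f$, then $f$ is smoothly trivial.*

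**Proof** The flow $k_t$ of the homogeneous vector field $-D\phi_t^\top(D\phi_tD\phi_t^\top)^{-1}\partial_t\phi_t$ satisfies $\phi_t\circ k_t=\ell$. Replacing $f$ by $f\circ k_1$ and changing coordinates, we may assume $f(s,u)=(s,F(s,u))$ with $s\in\mathbb R^2$ and $u\in\mathbb R^3$.

Let $\kappa:\mathbb R_+\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and 0 on $[1,\infty)$. By (T1), $F(0,\cdot)$ is carried to a linear map by the flow of a homogeneous field $V_t(u)$. Composing $f$ with the flow of $(0,\kappa(|s|/|u|)V_t(u))$ and with a linear map, we may assume $F(0,u)=u$.

Now consider $F+t\,\kappa(|s|/(\epsilon|u|))(u-F)$ for $0\le t\le1$. Where $|s|\le\epsilon|u|$, its derivative in $u$ is $I+O(\epsilon)$. By Lemma 2.4 it gives a smooth path in $\mathcal H(\mathbb R^5)$. At its end, the maps $F(s,\cdot)$ with $|s|=1$ form a loop of diffeomorphisms of $\mathbb R^3$ supported in a fixed ball. Contract this loop to the identity by (T3), and extend homogeneously. □

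**Theorem 4.3** *Let $f\in\mathcal H(\mathbb R^5)$ be smooth, and let $H$ be PL with $\operatorname{Lip}(H-f)\operatorname{Lip}(f^{-1})<1$. Suppose there are a model of $H$ and a linear map $\ell:\mathbb R^5\to\mathbb R^2$ such that every $\ell J_D$ has rank two. Then $f$ is smoothly trivial.*

**Proof** We may take the model to be standard. Since $H$ is homogeneous, rescaling allows us to drop $b$ and $c$. Partition $\mathbb R^5$ according to the signs of the entries of $x$ and $z(x)$. The cells are relatively open polyhedral cones on which $z$ and $H$ are linear. We call the one-dimensional cells *rays*. As $H$ is injective, a small perturbation of $\ell$ makes $\ell\circ H$ nonzero on each ray and of rank two on each cell of higher dimension. The hypothesis persists by compactness.

*Two smoothings.* For $\mu>0$, let $\Phi_0(\cdot,\mu)$ be the convolution of $\ell\circ H$ with a smooth probability density of radius $\mu$, obtained by scaling a fixed one. Choose a smooth convex function $\alpha$ with $\alpha(t)=t^+$ for $|t|\ge1$. Let $\Phi_1(x,\mu)=\ell y$, where $y$ is computed from the model with each $z_i^+$ replaced by $\mu\alpha(z_i/\mu)$.

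Both functions are smooth for $\mu>0$, jointly homogeneous and Lipschitz, and equal to $\ell\circ H$ at $\mu=0$. The derivative $D_x\Phi_1$ is always one of the matrices $\ell J_D$. The derivative $D_x\Phi_0$ is $\ell$ times a local average of $DH$. When $\mu/|x|$ is small, the segment from this average to $Df(x)$ consists of matrices with uniformly bounded inverses.

Let $x^0$ lie in a cell $\sigma$. Near $(x^0,0)$, the smoothed plus functions with $z_i(x^0)\ne0$ are linear. A small displacement $s\in\operatorname{span}\sigma$ changes only those entries of $z(x^0)$, and the same change solves the smoothed system. The corresponding statement for $H$ itself passes to its convolution. Hence, near $(x^0,0)$,

$$\Phi_i(x+s,\mu)=\Phi_i(x,\mu)+\ell\big(H(x^0+s)-H(x^0)\big),\qquad i=0,1. \tag{6}$$

Near a ray with unit generator $v$, write $x=sv+u$ with $u\perp v$, and use coordinates on $\mathbb R^2$ in which $\ell H(v)=(1,0)$. By (6), when $|u|$ and $\mu$ are small relative to $s$,

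$$\Phi_i=\big(s+\zeta_i(u,\mu),\ \psi_i(u,\mu)\big) \tag{7}$$

for homogeneous functions $\zeta_i,\psi_i$ on $\mathbb R^4\times\mathbb R_+$.

*Comparison away from the rays.* Let $d(x)$ be homogeneous, smooth and positive off the rays, and equal to $|u|$ near each ray. Take $\epsilon$ small. At each point $(x,\epsilon d(x))$ with $d(x)>0$, the derivatives $D_x\Phi_0$ and $D_x\Phi_1$ agree with $\ell\circ H$ on the span of some cell of dimension at least two. Outside fixed conic neighborhoods of the rays, this follows from (6) and compactness. Inside them it follows from (7), since the derivatives depend only on $u/|u|$ and $\epsilon$. Consequently:

(∗) At these points, all convex combinations of $D_x\Phi_0$ and $D_x\Phi_1$ have right inverses bounded independently of $\epsilon$.

*Comparison across a ray.* Choose a smooth positive function $\nu$ on $\mathbb R^4$ with $\nu(\xi)=|\xi|$ for $|\xi|\ge1$. Choose a smooth $\omega:\mathbb R^4\to[0,1]$ equal to 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Abbreviate $\psi_i(\xi,\epsilon\nu(\xi))$ to $\psi_i(\xi)$, do the same for $\zeta_i$, and put

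$$\psi=(1-\omega)\psi_0+\omega\psi_1 .$$

We claim that $\psi_0$ and $\psi$ are each joined in $\mathcal E$ to a linear function. In the following paths, differentiating $\nu$ and $\omega$ contributes only $O(\epsilon)$.

The Jacobians of $H$ adjacent to $v$ all send $v$ to $H(v)$, and lie within $\operatorname{Lip}(H-f)$ of $Df(v)$. Their convex combinations are thus nonsingular. So the segment from $\psi_0$ to the linear function given by one of them lies in $\mathcal E$.

For $\psi$, first raise $\omega$ linearly to the constant 1. By (∗), this joins $\psi$ to $\psi_1$ in $\mathcal E$. Now $\psi_1$ is computed by the smoothed model in which the plus functions with $z_i(v)\ne0$ are replaced by their linear pieces at $z_i(v)$. Multiply the other smoothed plus functions by a factor decreasing from 1 to 0. Throughout, the derivative in $x$ is some $\ell J_D$ sending $v$ to $(1,0)$. So the gradient of the second component in $u$ stays bounded away from zero. At the end this component is linear, which proves the claim.

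Fix $\epsilon$. By Lemma 4.1 there is a path $\psi^t$ in $\mathcal E$ from $\psi_0$ to $\psi$ that is constant outside a compact set. Put $\zeta^t=\zeta_0+t\omega(\zeta_1-\zeta_0)$.

*Assembly.* For small $\eta>0$, use the coordinate $\xi=u/(\eta s)$ near each ray. Put $\mu(x)=\epsilon\eta s\,\nu(\xi)$ there, and $\mu(x)=\epsilon d(x)$ elsewhere. Then $\mu$ is smooth and positive off 0, and $\nabla\mu=O(\epsilon)$ uniformly in $\eta$. Regard $\omega(\xi)$ as a function of $x$, zero away from the rays. Write $\Phi_i$ for $\Phi_i(x,\mu(x))$. The following paths consist of homogeneous submersions.

1. Join $\ell\circ f$ to $\Phi_0$ by a segment.
2. Join $\Phi_0$ to $(1-\omega)\Phi_0+\omega\Phi_1$ by using $(s+\eta s\,\zeta^t(\xi),\ \eta s\,\psi^t(\xi))$ near each ray. Where this path is not constant, the rows of its derivative in $(s,u)$ are $(1+O(\eta),O(1))$ and $(O(\eta),\nabla\psi^t)$. They are independent for small $\eta$.
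3. Raise $\omega$ to 1, reaching $\Phi_1$. This is allowed by (∗), since $\mu|\nabla\omega|=O(\epsilon)$.
4. Multiply all smoothed plus functions by a factor decreasing to 0. The derivative is always $\ell J_D+O(\epsilon)$, and the path ends at $\ell J$.
5. Join $\ell J$ to $\ell$ through linear maps of rank two.

Lemma 4.2 completes the proof. □

**Corollary 4.4**

1. *A smooth trivial map in $\mathcal H(\mathbb R^5)$ is smoothly trivial. Hence a PL homeomorphism of $\mathbb R^5$ is trivial if and only if it is not exotic.*
2. *A PL homeomorphism $g$ of $\mathbb R^5$ is trivial if it has a P-model, or if $\ell\circ g$ is linear for some linear $\ell:\mathbb R^5\to\mathbb R^2$ of rank two.*

**Proof** A close PL approximation of a smooth trivial map is trivial, so it has a P-model by Lemma 2.5. Theorem 4.3 and Corollary 3.3 then give part 1.

In both cases of part 2, $g$ has a model with every $\ell J_D$ of rank two for some $\ell$. In the second case, take any model and compute the components $\ell y$ of the output directly from $x$. By Corollary 3.3 there is a smooth $f$ with $g^{-1}\sim f^{-1}$. Let $H$ be a close PL approximation of $f$. Since $Df$ is continuous on the sphere, $H^{-1}$ is close to $f^{-1}$. Thus $g^{-1}\sim H^{-1}$, so $g^{-1}\circ H$ is trivial and has a P-model. Composing the two models gives a model of $H$ to which Theorem 4.3 applies. Therefore $f$, $H$ and $g$ are trivial. □

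## 5 Proof of the Characterization

We now prove the remaining implications of Theorem 2.7.

**(a) implies (c).** In a standard P-model of $G$, replace $b,c$ by $h^+b,h^+c$ and append $h$ to the output. This is a P-model of $\bar G$, because its matrices $J_D$ are block triangular.

Given $\sigma$, choose $x^0\in\operatorname{ri}\sigma$ so that the signs of $z(\cdot)$ are constant near $x^0$ in $\sigma$. Whenever $z_i(x^0)\ne0$, replace $z_i^+$ by its linear piece at $z_i(x^0)$. The result is a P-model of $\bar G^\sigma$. For $s\in\operatorname{span}\sigma$, the arguments of all remaining plus functions vanish, so $J_Ds=\bar G^\sigma(s)$ for every admissible $D$. Each $J_D$ therefore induces an isomorphism of the quotients. Restricting the input to $U$ and projecting the output to $U'$ gives a P-model of $\bar G_\sigma$. Now apply Corollary 4.4.

**(c) implies (b).** Condition (c) does not depend on the fan. Indeed, a cone of codimension five in one fan has a relatively open subset in the relative interior of a cone of codimension at most five in the other. The slice at the second cone is trivial by Corollaries 3.3 and 4.4. So is the slice at the first, by (4).

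Choose a simplicial fan $\Sigma$ covering $X=\mathbb R^n\times\mathbb R_+$ on whose cones $\hat G$ is linear. It is the cone over a triangulated piecewise linear ball. Such a triangulation becomes shellable after finitely many barycentric subdivisions [1]. So we may order the full-dimensional cones $F_1,F_2,\dots$ so that each $F_i$ with $i>1$ meets its predecessors in a nonempty union of facets of $F_i$.

Starting with $\Delta=\Sigma$, we remove all nonzero cones. By Lemmas 3.2 and 3.4, the slice at each remaining cone stays equivalent under $\sim$ to the original slice.

*Interior cones.* A cone becomes interior to $F_1\cup\dots\cup F_i$ at stage $i$ exactly when it is a face of $F_i$ and every facet of $F_i$ containing it is shared with a predecessor. (In that case the induced shelling of its link has closed up to a sphere.) For $i=1$ the only such cone is $F_1$, which we remove.

For $i>1$, these cones are obtained from $F_i$ by deleting an arbitrary subset of a fixed nonempty set of generators. Choose one generator $v$ in that set. Pair each such cone $\rho$ not containing $v$ with $\tau=\rho+\mathbb R_+v$. Process the stages in order, and within a stage process the pairs by decreasing dimension. When a pair is reached, $\tau$ is the only remaining cone properly containing $\rho$.

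If $\operatorname{codim}\tau\ge6$, apply Lemma 3.4. Otherwise apply Lemma 3.2 to $\tau$ and then to $\rho$. Their slices have dimension at most six. They are smoothly trivial by (T1) if the dimension is not five, and by (c) and Corollary 4.4 if it is five.

*Boundary cones.* Take the remaining cones by decreasing dimension. The current slice at $\sigma$ induces a diffeomorphism of a disc $D^k$, where $k+1=\operatorname{codim}\sigma$. We show that this slice is smoothly trivial. For $k\ge6$ this is (T2).

Let $k\le5$. The boundary diffeomorphism of $S^{k-1}$ is isotopic to an isometry. For $k\le4$ this is (T1). For $k=5$, the restriction of the slice to $h=0$ is equivalent to the slice of $\bar G$ at the cone $\sigma+\{0\}\times\mathbb R_-$. That cone has codimension five, so (c) and Corollary 4.4 apply.

After an isotopy and composition with an isometry, we may therefore assume that the disc diffeomorphism is the identity near the boundary. It remains to see that its extension to $S^k$ is isotopic to the identity. For $k\ne4$ this is (T1). For $k=4$, the extension of the slice to $\mathbb R^5$ is smooth and, up to the isometry, equivalent to $\bar G_\sigma$. Again (c) and Corollary 4.4 apply.

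Thus Lemma 3.2 removes every nonzero boundary cone. At $\sigma=\{0\}$ the slice is the map itself, and the same argument shows that it is trivial. Hence $\hat G$ is trivial, and Lemma 2.5 gives (b). □

## 6 Affine Generalized Equations

For general $T$, the obstruction is controlled by the symmetric part of $A$, whatever the dimension.

**Theorem 6.1** *Let $T$ be a polyhedral maximal monotone multifunction on $\mathbb R^n$, and suppose $A+A^\top$ has at most three negative eigenvalues, counted with multiplicity. If (1) is uniquely solvable for every $a$, then $A_T$ has a P-model.*

**Proof** For small $\epsilon$, the maps $(A+\epsilon I)_T=A_T+\epsilon P_T$ form a path of homeomorphisms. So we may assume that $A$ is positive definite on $V^\perp$ for a subspace $V$ with $\dim V\le3$. In block form with respect to $V^\perp\oplus V$, put

$$B=\begin{bmatrix}A_{11}&A_{12}\\-A_{12}^\top&I\end{bmatrix}. \tag{8}$$

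This matrix is positive definite, and the range of $A-B$ lies in $V$. The $T$-map of a positive definite matrix is a homeomorphism, by strong monotonicity. The segment from $B$ to $I$ therefore joins $B_T$ to $I_T=I$, and $B_T$ has a P-model.

Let $G=A_T\circ B_T^{-1}$. Then $G-I$ takes values in $V$. Identifying $V$ with $V\times\{0\}$, so does $\bar G^\sigma-I$ for every cone $\sigma$. If $\sigma$ has codimension five, the slice $\bar G_\sigma$ thus commutes with the projections onto $\mathbb R^{n+1}/(V+\operatorname{span}\sigma)$. This space has dimension at least two, so the slice is trivial by Corollary 4.4. By Theorem 2.7, $G$ has a P-model, and hence so does $A_T=G\circ B_T$. □

The number three cannot be increased if $S^4$ has a diffeomorphism that is not isotopic to an isometry. Such a diffeomorphism was announced by Gabai, Gay and Hartman [11], and its existence is the subject of the recent preprint of Kang, Park and Taniguchi [15]. None of our theorems depends on this.

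Given such a diffeomorphism, take it to be the identity near the lower hemisphere. Lemma 2.4 then gives a PA homeomorphism $G$ of $\mathbb R^4$ with $\bar G$ exotic, so $G$ has no P-model. Scale $G$ to be nonexpansive. Then $(I-G)/2$ is the resolvent of a polyhedral maximal monotone $T$, and $G=A_T$ for $A=-I$.

## 7 Affine Variational Inequalities

For normal cones no restriction on $A$ is needed. The reason is that the normal map of a pointed, full-dimensional cone $K$ has rays only in the two convex cones $K$ and $K^\circ$. Two lemmas prepare the use of this fact. The first uses the familiar decomposition of an isotopy into moves of small support (see [14]).

Let $X=\mathbb R^4\times\mathbb R_+$, with points $x=(y,h)$. Let $\gamma(y)$ be the gauge of a polytope with 0 in its interior. We also regard $\gamma$ as a function on $X$.

**Lemma 7.1** *Let $g\in\mathcal H(X)$ be PL. If $g$ preserves $\gamma$ and is the identity where $\gamma\le h$, then $\bar g$ is trivial.*

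**Proof** Let $Q=\{y:\gamma(y)=1\}$. For $y\in Q$, write $g(y,h)=(\theta_h(y),h)$. The $\theta_h$ are uniformly bi-Lipschitz homeomorphisms of $Q$. They are Lipschitz in $h$, and equal to the identity for $h\ge1$.

Take a PA partition of unity on $Q$ with each support in an open half-space bounded by a hyperplane through 0. Divide its members by a large integer $N$, and list them cyclically $N$ times. The partial sums $\varphi_j$ increase from 0 to 1, and $\operatorname{Lip}\varphi_j=O(1/N)$. Put

$$g_j(y,h)=\big(\theta_{\max(h,\varphi_j(y))}(y),\,h\big),\qquad y\in Q.$$

For large $N$ this map is injective on each level, and hence onto, as $Q$ is a sphere. It extends homogeneously to a PL homeomorphism of $X$. The sequence $g_j$ runs from $g$ to $I$, so it suffices to treat $e=g_j^{-1}\circ g_{j-1}$.

The map $e$ preserves $\gamma$ and $h$. It is the identity outside $\Gamma\times\mathbb R_+$, where $\Gamma$ is the cone over one support. Some linear function $\ell_1$ is positive on $\Gamma\setminus\{0\}$. Choose a simplicial fan covering $\mathbb R^4$ on whose cones $\gamma$ is linear and in which $\Gamma$ is a union of cones. Multiplying each generator $v\in\Gamma$ by $\gamma(v)/\ell_1(v)$ defines a PL homeomorphism $W$ with $\ell_1\circ W=\gamma$ on $\Gamma$.

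The conjugate of $\bar e$ by $(y,h)\mapsto(W(y),h)$ preserves both $\ell_1$ and $h$, so it is trivial by Corollary 4.4. Since $W$ is trivial by Corollary 3.3, so is $\bar e$. □

**Lemma 7.2** *Let $g\in\mathcal H(X)$ be linear on the cones of a fan covering $X$. Suppose the fan has a five-dimensional cone $\Omega$ that meets $\{h=0\}$ only at 0 and contains every ray of the fan not lying in $\{h=0\}$. Then $\bar g$ is trivial.*

**Proof** After linear changes preserving $h$, we may assume that $g=I$ on $\Omega$, and that $\Omega=\{\gamma\le h\}$ for a gauge $\gamma$. Triangulate the fan without adding rays. Let $\mathcal V$ be the set of generators in $\{h=0\}$, and put

$$x''=\sum_{v\in\mathcal V}\beta_v(x)v,\qquad x'=x-x''\in\Omega,\qquad q=\sum_{v\in\mathcal V}\beta_v,\qquad \phi=(\gamma\circ g-h)^+.$$

The nonnegative PL functions $q$ and $\phi$ both vanish exactly on $\Omega$. So $\phi/q$ is bounded above and away from zero off $\Omega$. We construct a trivial PL map $k$, equal to the identity on $\Omega$, with $q\circ k=\phi$.

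Let $\phi_t=(1-t)q+t\phi$ and $k_t(x)=x'+(\phi_t/q)x''$, with $k_t=I$ on $\Omega$. The functions $\phi\beta_v/q$, $v\in\mathcal V$, are Lipschitz. They are piecewise smooth off $\Omega$ and locally homogeneous about each point of $\Omega$. So Lemma 2.4 applies to them, and $k_t$ is a path in $\mathcal R(X)$.

On a full-dimensional simplicial cone with $j\ge1$ generators in $\mathcal V$,

$$\det Dk_t=(\phi_t/q)^{j-1}\,\frac{D\phi_t(x)\,x''}{q}.$$

Since $g$ is linear on that cone, the function $r\mapsto\phi(x'+rx'')$ is convex on $\mathbb R_+$ and vanishes at $r=0$. Hence $D\phi_t(x)x''\ge\phi_t(x)$, and the determinant is bounded away from zero. By Lemma 2.4, $k_1\sim k_0=I$.

For $v\in\mathcal V$, choose a PL function $\kappa_v$ within $\epsilon$ of $\phi\beta_v/q$ in the norm $\operatorname{Lip}$. Subtract from it the PL function

$$x\mapsto\min\{\kappa_v(\tilde x)+\epsilon\|x-\tilde x\|_1:\ \beta_v(\tilde x)=0\}.$$

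Now $\kappa_v$ vanishes wherever $\beta_v$ does. Its error has Lipschitz constant $O(\epsilon)$, and so is bounded by $\epsilon'\beta_v$ with $\epsilon'=O(\epsilon)$. The residual $\phi-\sum\kappa_v$ is then bounded by $\epsilon'q$. For each $v$ in turn, add to $\kappa_v$ the current residual, truncated to $[-\epsilon'\beta_v,\epsilon'\beta_v]$. At the end $\sum\kappa_v=\phi$. The errors still have Lipschitz constant $O(\epsilon)$, and $\kappa_v\ge0$ for small $\epsilon$.

The map $k(x)=x'+\sum\kappa_v(x)v$ is close to $k_1$, and is therefore trivial. It maps each cone into itself, so $q\circ k=\phi$.

The same construction with $I$ in place of $g$ gives a trivial $k'$ with $q\circ k'=(\gamma-h)^+$. Then $g\circ k^{-1}\circ k'$ is the identity on $\Omega$ and preserves $\gamma$. Lemma 7.1 completes the proof. □

**Lemma 7.3** *Let $K\subset\mathbb R^5$ be a pointed polyhedral cone with nonempty interior. If $A_K$ is a homeomorphism, then it is trivial.*

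**Proof** The map $A_K$ equals $A$ on $K$ and $I$ on $K^\circ$. So $AK$ and $K^\circ$ are pointed cones meeting only at 0. Choose a vector $e$ such that $h=\langle e,\cdot\rangle$ is positive on $AK\setminus\{0\}$ and negative on $K^\circ\setminus\{0\}$. Then $e\in K^{\circ\circ}=K$, so $\langle e,Ae\rangle>0$.

Construction (8), with $V=e^\perp$, gives a positive definite $B$ with $B^\top e=A^\top e$. The map $B_K$ is trivial, and $g=A_K\circ B_K^{-1}$ preserves $h$.

The cells of the normal manifold of $K$ are the sums $F+F'$, where $F$ is a face of $K$ and $F'=K^\circ\cap F^\perp$ [19]. So $g$ is linear on the fan generated by the cones $BF+F'$. Its rays lie in $BK$, where $h>0$, or in $K^\circ$, where $h<0$. Cut this fan by $\{h=0\}$. The restrictions $g_+$ and $g_-$ of $g$ to the two half-spaces satisfy Lemma 7.2, with $\Omega=BK$ and, after reversing $h$, with $\Omega=K^\circ$.

The restriction $g_0$ of $g$ to $\{h=0\}$ is trivial by Corollary 3.3. Since

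$$g=\bar g_+\circ(g_0\times I)^{-1}\circ\bar g_-,$$

both $g$ and $A_K$ are trivial. □

**Theorem 7.4** *Let $C\subset\mathbb R^n$ be a nonempty polyhedron and $A\in\mathbb R^{n\times n}$. The normal map $A_C$ is coherently oriented if and only if it has a P-model. In that case there are a P-matrix $\tilde M$ and affine maps $q$ and $S$ such that, for every $a$, the solution of $0\in Ax-a+N_C(x)$ is $S(a,u)$, where $u$ solves*

$$0\le u\ \perp\ \tilde Mu+q(a)\ge0,$$

*and this LCP is the inverse form of a P-model of $A_C$.*

**Proof** A map with a P-model is a homeomorphism, and so is coherently oriented. Conversely, let $G=A_C$ be coherently oriented, and hence a homeomorphism [19]. Choose a fan on whose cones $\bar\pi_C$ is linear and in which $\{h=0\}$ is a union of cones. Let $\sigma$ have codimension five, let $(x,h)\in\operatorname{ri}\sigma$, and put $E=\operatorname{span}\sigma\cap\{h=0\}$. We show that $\bar G_\sigma$ is trivial.

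Suppose $h\ne0$. On directions in $\mathbb R^n$, the directional derivative of $\bar\pi_C$ is the projection onto a critical cone $C'$ of $C$ or of $\operatorname{rec}C$ [9, Theorem 4.1.1]. Thus $\bar G_\sigma$ is the slice of $A_{C'}$ along $E$, and $\dim(\mathbb R^n/E)=5$.

Suppose $h=0$. Put $r=\pi_{\operatorname{rec}C}(x)$ and $\nu=x-r$. Then $\nu\in(\operatorname{rec}C)^\circ$ and $\nu\perp r$. So $\langle\nu,\cdot\rangle$ attains its maximum over $C+\mathbb Rr$ on a face $C'$. For fixed $\xi$ and large $t$, the projection of $t\nu+\xi$ onto $C+\mathbb Rr$ is $\pi_{C'}(\xi)$, and this point lies in $C-tr$. Hence

$$\pi_C(tx+\xi)-tr=\pi_{C-tr}(t\nu+\xi)=\pi_{C'}(\xi).$$

It follows that $\bar G^\sigma=\overline{A_{C'}}$. In this case $\dim(\mathbb R^n/E)=4$.

In both cases $A_{C'}$ is a homeomorphism. Decompose $\mathbb R^n$ orthogonally as $U_0\oplus U_1\oplus U_2$, where $U_0$ is the lineality space of $C'$ and $U_2$ is the normal space to its affine hull. Up to a translation, $C'=U_0+C_1$, where $C_1\subset U_1$ is pointed and full-dimensional.

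We have $E\subset U_0\oplus U_2$. Indeed, for $s\in E$ there is $s_0$ with $\pi_{C'}(\xi+ts)=\pi_{C'}(\xi)+ts_0$ for all $\xi$ and $t$. Taking $\xi\in\operatorname{ri}C'$ shows that $s_0\in U_0$ and $s-s_0\in U_2$.

The block $A_{00}$ is nonsingular, since $\det A_{00}$ is the determinant of $A_{C'}$ on the cell of a minimal face. Taking the quotient by $U_0\oplus U_2$ turns $A_{C'}$, up to a translation, into the normal map $A'_{C_1}$, where $A'=A_{11}-A_{10}A_{00}^{-1}A_{01}$. This map is again a homeomorphism, and by (4) it suffices to consider it.

If $h\ne0$, then $C_1$ is a cone of dimension at most five. So $A'_{C_1}$ is trivial by Corollary 3.3 or Lemma 7.3.

If $h=0$, then $\dim U_1\le4$. Unless $U_1=\{0\}$, the polyhedron $C_1$ has a vertex and a one-dimensional face, say with unit direction $d$. The determinants on their cells are 1 and $\langle d,A'd\rangle$, so the latter is positive. Thus the symmetric part of $A'$ has at most three negative eigenvalues. By Theorems 6.1 and 2.7 and Lemma 2.5, the homogenization of $A'_{C_1}$ is trivial, and so is its extension.

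Condition (c) of Theorem 2.7 therefore holds, and $A_C$ has a standard P-model. Append to it the variables of a standard model of $\pi_C$, without using them in the output. This leaves every $J_D$ unchanged. The equation $A_C(z)=a$ is now an LCP with the P-matrix $\tilde M$. Both $z$ and the solution $\pi_C(z)$ of the variational inequality are affine functions of $(a,u)$. □
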